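\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\Succ}{Succ}
\DeclareMathOperator{\Conv}{Conv}
\newcommand{\rr}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\cvd}{\hfill$\blacksquare$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Learning Model Predictive Control for Linear Systems:\\ A Short Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Short proofs are given for the guarantees of the Learning Model Predictive Controller (LMPC) of Rosolia and Borrelli for linear systems. Recursive feasibility and non-increasing cost follow from a maximality property of the terminal cost. Global optimality of the steady state follows from one telescoping inequality, without multipliers or induction on the horizon. The optimality theorem is false as originally stated, as a scalar example shows. It is proved here under a differentiability hypothesis and a controllability hypothesis, neither of which can be dropped.
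\end{abstract}

\section{INTRODUCTION}

In an iterative task, a system performs the same operation many times from the same initial state. Iterative Learning Control uses past executions to track a given reference \citep{Bristow}. LMPC needs no reference: it builds the terminal set and terminal cost of a predictive controller from stored trajectories \citep{RBgen}. For linear systems, \citet{RB}, cited below as [RB], take the convex hull of the stored data. They state recursive feasibility and stability (Theorem~1), non-increasing cost (Theorem~2), and global optimality of the limit trajectory for every horizon $N>1$. We regard the last as the main theorem. It appears without further hypotheses (Theorem~3) and under an interior condition (Theorem~4).

We know of two arguments for optimality. The first, to which [RB] refers, perturbs one state at a time \citep[Theorem~3]{RBgen}. It infers that the average of these perturbations cannot lower the cost, which does not follow from convexity. The second is due to \citet{LICQ}, who also observed suboptimal limits numerically. They assume a quadratic cost, polyhedral constraints, a Linear Independence Constraint Qualification (LICQ), and convergence after finitely many iterations. They match the multipliers of overlapping problems, extend the horizon by induction, and reach the infinite horizon through Lipschitz continuity of a parametric quadratic program.

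Our aim is a direct and self-contained argument. We obtain the following.
\emph{(i)} [\emph{feasibility and improvement}] These hold in the generality of [RB], with no computation on barycentric weights.
\emph{(ii)} [\emph{stability}] Convergence to the equilibrium holds in the same generality. Lyapunov stability holds under a mild condition and can fail without one.
\emph{(iii)} [\emph{global optimality}] One trial plan per time step gives an inequality that telescopes to the infinite horizon result. This covers Theorem~4 of [RB] for differentiable costs and inactive input constraints. It also covers the LICQ theorem for positive definite costs, and it needs only asymptotic convergence of the iterations.
\emph{(iv)} [\emph{counterexample}] We do not prove Theorems~3 and~4 of [RB] as printed, because both are false.

Several ingredients are borrowed. Monotonicity of the Bellman operator is standard in MPC \citep{Mayne} and was applied to sampled LMPC by \citet{Li}. Bounding a convex value function by interpolated data is familiar in dual dynamic programming \citep{Philpott}. Controllability has been used to cut off a perturbation in a few steps, for instance by \citet{Na}. The final summation is the classical sufficiency argument for Euler equations with a transversality condition \citep[Theorem~4.15]{SL}.

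Section~2 fixes the setting. Section~3 defines the controller and contains the proofs. Section~4 gives the counterexamples.

\section{PROBLEM FORMULATION}

The system and its constraints are
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\X\subseteq\rr^n,\quad u_t\in\U\subseteq\rr^m,
\end{equation}
with $\X$ and $\U$ convex. We write $z_t=(x_t,u_t)$. A \emph{solution} is a sequence obeying the dynamics, and it is \emph{feasible} if it also obeys the constraints. The target $x_F=Ax_F$ satisfies $(x_F,0)\in\X\times\U$, and we translate it to $x_F=0$. The task is to
\begin{equation}\label{inf}
\text{minimize }\sum_{t=0}^\infty h(z_t)\ \text{ over feasible solutions with }x_0=x_S.
\end{equation}
The stage cost $h:\rr^{n+m}\to\rr$ is convex, zero at the origin and positive elsewhere. By convexity, for every $r>0$,
\begin{equation}\label{pd}
|z|\ge r\quad\Longrightarrow\quad h(z)\ge\min_{|z'|=r}h(z')>0.
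\end{equation}
Hence every solution of finite cost tends to zero. We use only textbook facts about convex sets and functions \citep{Rock}.

\subsection{Convex Safe Set}

Iteration $j$ produces a solution $\mathbf z^j=(z_t^j)_{t\ge0}$ with $x_0^j=x_S$. The convex safe set is
\[
\CS^j=\Conv\big(\{0\}\cup\{x_t^i: i\le j,\ t\ge0\}\big).
\]
In [RB] only the iterations that converge to $x_F$ are stored. Theorem~\ref{t1} shows inductively that all of them do.

\subsection{Terminal Cost}

Let $J_t^j=\sum_{k\ge t}h(z_k^j)$, so that $J_0^j$ is the cost of iteration $j$. The \emph{stored pairs} after iteration $j$ are $(0,0)$ and the pairs $(x_t^i,J_t^i)$ with $i\le j$ and $t\ge0$. The terminal cost is the barycentric function
\[
P^j(x)=\inf\{c:(x,c)\text{ is a convex combination of stored pairs}\},
\]
which equals $+\infty$ outside $\CS^j$. It is convex, and Jensen's inequality gives the following property:
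\begin{equation}\label{max}
P^j\text{ is the largest convex }F:\rr^n\to[0,\infty]\text{ with }F(y)\le c\text{ for all stored pairs }(y,c).
\end{equation}

\begin{remark}\upshape
The countable convex combinations of [RB] give the same function, since in finite dimensions they reduce to finite ones. The limit pair $(0,0)$ is implicit in [RB], where the optimal cost at $x_F$ is taken to be zero. Our proofs need this pair only for Lyapunov stability.
\end{remark}

\section{LMPC FOR LINEAR SYSTEMS}

\subsection{LMPC Control Design}

At state $x$ in iteration $j\ge1$, the controller solves
\begin{equation}\label{mpc}
V^j(x)=\min\Big\{\sum_{k=0}^{N-1}h(z_k)+P^{j-1}(x_N):\ x_0=x,\ \eqref{sys}\text{ holds for }0\le k<N\Big\}
\end{equation}
and applies the first input of any minimizer. The problem is feasible when $V^j(x)<\infty$, which encodes the terminal constraint $x_N\in\CS^{j-1}$. As in [RB], the minimum is then taken to be attained. This is automatic if $\X$ and $\U$ are closed.

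\begin{assumption}\label{a1}
The initial trajectory $\mathbf z^0$ is feasible and has finite cost.
\end{assumption}

Finiteness is implicit in [RB], as otherwise every $J_t^0$ is infinite.

\subsection{Recursive feasibility and stability}

\begin{theorem}\label{t1}
Under Assumption~\ref{a1}, the LMPC is feasible at all times of every iteration $j\ge1$, and the closed loop converges to $x_F$ from every state at which \eqref{mpc} is feasible. The equilibrium is asymptotically stable if \eqref{mpc} is feasible on a neighborhood of $x_F$. It is asymptotically stable relative to the feasible states if $\X\times\U$ agrees with a polyhedron near $(x_F,0)$, in particular if that point is interior.
\end{theorem}

\pf Suppose that the iterations before $j$ are feasible with finite cost, and write $P=P^{j-1}$. The Bellman operator
\[
(TF)(x)=\inf_{u\in\U}\,[h(x,u)+F(Ax+Bu)]\ \text{ for }x\in\X,\qquad (TF)(x)=+\infty\ \text{ otherwise},
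\]
preserves order and convexity. We have $TP(0)=0$ and $TP(x_t^i)\le h(z_t^i)+J_{t+1}^i=J_t^i$ for $i<j$. So \eqref{max} gives $TP\le P$, and therefore $V^j=T^NP\le T^{N-1}P\le P$. A closed-loop step from a feasible state thus satisfies
\[
V^j(x_t)\ge h(z_t)+T^{N-1}P(x_{t+1})\ge h(z_t)+V^j(x_{t+1}).
\]
Hence feasibility persists, and summing gives
\begin{equation}\label{key}
\sum_{k\ge t}h(z_k)\le V^j(x_t)\le P^{j-1}(x_t).
\end{equation}
Convergence follows from \eqref{pd}. Since $V^j(x_S)\le P(x_S)\le J_0^{j-1}<\infty$, iteration $j$ is feasible with finite cost, which completes the induction.

By \eqref{pd} and \eqref{key}, Lyapunov stability holds if $V^j(x)\to0$ as $x\to0$ through feasible states. If the convex function $V^j$ is finite near $0$, it is continuous there, and $V^j(0)=0$. The remaining case, in which the controller is not defined on a whole neighborhood of $x_F$, is treated in Appendix~\ref{app}. \cvd

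\subsection{Convergence properties}

This subsection uses inequality \eqref{key}, but not Lyapunov stability.

\begin{theorem}\label{t2}
Under Assumption~\ref{a1}, $J_0^j\le J_0^{j-1}$ for all $j\ge1$.
\end{theorem}

\pf By \eqref{key}, $J_0^j\le P^{j-1}(x_S)\le J_0^{j-1}$. \cvd

A \emph{steady state} is a feasible solution $\mathbf z^\infty$ such that $z_t^j\to z_t^\infty$ as $j\to\infty$, for each $t$. We shall require that small deviations from it can be removed in $N-1$ steps.

Call a subspace $L$ \emph{free} for a convex set $C$ at $c\in C$ if $c'+v\in C$ for all $c'\in C$ near $c$ and all small $v\in L$. The zero subspace is always free, and the whole space is free at an interior point. For a polyhedron, the null space of the active constraints is free. For each $k$, fix a free subspace for $\X$ at $x_k^\infty$ and one for $\U$ at $u_k^\infty$. Their elements are the free states and inputs at time $k$.

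\begin{assumption}\label{a2}
There are uniformly bounded linear maps $K_t$, $t\ge1$, such that for each $d\in\rr^n$, the sequence $K_td$ is a solution that starts from state $d$ at time $t$ and vanishes from time $t+N-1$ on. All its inputs, and all its states after time $t$, are free.
\end{assumption}

\begin{remark}\upshape
Assumption~\ref{a2} holds in the following two settings.

(a) \emph{Interior condition.} Theorem~4 of [RB] assumes $N>1$ and, for all $k$,
\begin{equation}\label{int}
x_k^\infty\in\Int\Pre(x_{k+1}^\infty),\qquad x_{k+1}^\infty\in\Int\Succ(x_k^\infty),
\end{equation}
where $\Succ(x)=Ax+B\U$ and $\Pre(y)=\{x:y\in\Succ(x)\}$. This forces $B$ to have a right inverse $B^\dagger$. Suppose that $u_k^\infty\in\Int\U$ for all $k$. This follows from \eqref{int} when $m=n$, and it is how \citet[Remark~2]{LICQ} read that condition. Then take $K_td=((d,-B^\dagger Ad),0,0,\dots)$. State constraints may be active.

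(b) \emph{LICQ.} \citet{LICQ} consider polyhedral constraints and, for each $t\ge1$, the $(N-1)$-step problem from $x_t^\infty$ to $x_{t+N-1}^\infty$. They assume that the matrix of its equality constraints and its inequalities active at $\mathbf z^\infty$ has full row rank. To get $K_td$, apply a right inverse of this matrix to the vector with $d$ in the rows of the initial condition and zero elsewhere. Only finitely many such matrices occur, so the bound is uniform.
\end{remark}

\begin{theorem}\label{t3}
Let Assumption~\ref{a1} hold, and let the iterations converge to a steady state $\mathbf z^\infty$ satisfying Assumption~\ref{a2}. If $h$ is differentiable at each $z_t^\infty$, then $\mathbf z^\infty$ is a global minimizer of \eqref{inf}.
\end{theorem}

The idea is to follow a competitor up to time $t$ and then return to $\mathbf z^\infty$. Returning one step later changes only $N$ stages, so the controller is able to test that change.

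\medskip
\pf Let $\hat{\mathbf z}$ be feasible for \eqref{inf} with finite cost. Put $\delta=\hat{\mathbf z}-\mathbf z^\infty$, let $d_t$ be the state component of $\delta_t$, and define
\[
g_k=\nabla h(z_k^\infty),\qquad q_t=\sum_{k\ge t}g_k^\top(K_td_t)_k.
\]
Here $K_0=0$; all trajectories start at $x_S$, so $K_0$ is only applied to zero. By Theorem~\ref{t2}, each partial sum of the cost of $\mathbf z^\infty$ is at most $J_0^0$. So both trajectories tend to zero. Thus $d_t\to0$, and the $g_k$ are bounded because $h$ is Lipschitz on bounded sets. Hence $q_0=0$ and $q_t\to0$. It suffices to prove
\begin{equation}\label{step}
g_t^\top\delta_t\ge q_t-q_{t+1}\qquad\text{for all }t\ge0,
\end{equation}
since convexity then gives
\[
\sum_{t<\tau}\big[h(\hat z_t)-h(z_t^\infty)\big]\ge\sum_{t<\tau}g_t^\top\delta_t\ge-q_\tau\longrightarrow0 .
\]

Fix $t$. The concatenation $(\delta_t,K_{t+1}d_{t+1})$ and the sequence $K_td_t$ are both solutions starting from $d_t$ at time $t$. Their difference
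\[
E(\delta)=(\delta_t,K_{t+1}d_{t+1})-K_td_t
\]
is a solution with zero state at times $t$ and $t+N$. This formula defines a linear map $E$ on all solutions with zero initial state. For $\varepsilon>0$, consider from time $t$ on the trial plan
\[
\zeta^j=\mathbf z^j+K_t(x_t^{j+1}-x_t^j)+\varepsilon E(\hat{\mathbf z}-\mathbf z^j).
\]
It leads from $x_t^{j+1}\in\X$ to the stored state $x_{t+N}^j$. Each of its inputs and later states is the corresponding entry of $\mathbf z^j$ or of $(1-\varepsilon)\mathbf z^j+\varepsilon\hat{\mathbf z}$, plus a free vector of size $O(\varepsilon)+o(1)$ as $j\to\infty$. So the plan is feasible for small $\varepsilon$ and large $j$. By \eqref{key} and \eqref{mpc},
\[
J_t^{j+1}\le V^{j+1}(x_t^{j+1})\le\sum_{k=t}^{t+N-1}h(\zeta_k^j)+J_{t+N}^j
=J_t^j+\sum_{k=t}^{t+N-1}\big[h(\zeta_k^j)-h(z_k^j)\big].
\]
By Theorem~\ref{t2}, $J_t^j=J_0^j-\sum_{k<t}h(z_k^j)$ has a finite limit as $j\to\infty$. Therefore
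\[
0\le\sum_{k=t}^{t+N-1}\big[h(z_k^\infty+\varepsilon E(\delta)_k)-h(z_k^\infty)\big].
\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $0\le g_t^\top\delta_t+q_{t+1}-q_t$, which is \eqref{step}. \cvd

\section{EXAMPLES}

\subsection{Constrained LQR with a suboptimal steady state}

Take $N=2$, $x_S=10$, $\X=\rr$, $u=(v,w)$ and
\[
x_{t+1}=x_t-v_t,\qquad h=x^2+2v^2+w^2,\qquad \U=\{(v,w):w\ge v-2,\ w\ge8v-23\}.
\]
Every $v$ is allowed, so $\Pre$ and $\Succ$ always equal $\rr$ and \eqref{int} holds. The best $w$ for a given $v$ is unique, and it gives the input cost
\[
\varphi(v)=2v^2+\max\{0,\,v-2,\,8v-23\}^2 .
\]
This convex function has one-sided slopes $14$ and $28$ at $v=3$, so
\begin{equation}\label{sub}
\varphi(v)\ge19+s(v-3)\qquad\text{for all }s\in[14,28].
\end{equation}
Let $\mathbf z^0$ have the states $10,7,4,2,1,\frac12,\dots$ and the best $w$ at each step. Its costs-to-go are $219$ at $10$, $100$ at $7$, and $2x^2$ at each later state $x$. We show that the LMPC repeats $\mathbf z^0$ forever.

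All stored pairs lie on or above the line $y\mapsto32+14(y-4)$, and hence so does $P^0$. By \eqref{sub} with $s=28$ and $s=14$, a plan with states $10,7+a,4+b$ costs at least
\[
100+(19-28a)+(7+a)^2+\big(19+14(a-b)\big)+(32+14b)=219+a^2 .
\]
Since $V^1(10)\le219$, the controller moves to $7$. By \eqref{key}, its remaining cost is at most $100$.

The identity $x^2+2v^2+2(x-v)^2=2x^2+(x-2v)^2$ shows that any trajectory from $x$ costs at least $2x^2$. Equality requires $w=0$ and halving of the state at every step. By \eqref{sub} with $s=16$, a trajectory that starts with the states $7,4+b$ therefore costs at least
\[
49+(19-16b)+2(4+b)^2=100+2b^2 .
\]
So only the tail of $\mathbf z^0$ costs at most $100$. Thus $\mathbf z^1=\mathbf z^0$ and $P^1=P^0$, and all iterations coincide.

However, the trajectory that visits $10,\,7-\varepsilon,\,4-\varepsilon$ and then halves the state costs $219-2\varepsilon+69\varepsilon^2$. This is less than $219$ for $\varepsilon=1/100$. Hence Theorems~3 and~4 of [RB] are false.

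\begin{remark}\upshape
Here $h$ is quadratic, so Assumption~\ref{a2} cannot be dropped from Theorem~\ref{t3}, or replaced by \eqref{int} alone. The same computation applies to a single unconstrained input $v$ with the strictly convex cost $x^2+\varphi(v)$. There both \eqref{int} and Assumption~\ref{a2} hold, so differentiability cannot be dropped either.
\end{remark}

\subsection{Convergence without Lyapunov stability}

Let $x=(a,b)$ and $u=(v,w)$ lie in $\rr^2\times\rr$, with $a_{t+1}=a_t-v_t$, $b_{t+1}=w_t$ and $h=|x|^2+|u|^2$. Let $D$ be a closed disc with $0$ on its boundary. Take $\X=\rr^3$ and $\U=\Conv(\{0\}\cup(D\times\{1\}))$. Zero inputs from $x_S=(0,1)$ give $\CS^0=\{0\}\times[0,1]$.

Start the closed loop of iteration $1$ at $(Nc,0)$, where $c\ne0$ is a boundary point of $D$. A feasible plan needs $v_0+\dots+v_{N-1}=Nc$ with every $v_k\in D$. As $c$ is an extreme point, the only feasible plan has $u_k=(c,1)$ for all $k$. The next state has $b=1$, however small $c$ is. So the stability claim in Theorem~1 of [RB] needs a condition such as those in our Theorem~\ref{t1}.

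\section{CONCLUSIONS}

The analysis of LMPC for linear systems reduces to two inequalities. The first, $TP\le P$, holds because the terminal cost is the largest convex function below the data, and it gives feasibility, convergence and cost improvement. The second, \eqref{step}, compares two consecutive times of return to the steady state and telescopes to global optimality. The examples show that the original optimality and stability statements need additional hypotheses.

\appendix
\section{Stability relative to the feasible states}\label{app}

For continuity of the optimal cost, [RB] refers to the literature. We prove what Theorem~\ref{t1} needs: if $\X\times\U$ agrees near $0$ with a polyhedral cone $C$, then $V^j(x)\to0$ along any sequence of feasible states $x\to0$.

By convexity, $\X\times\U\subseteq C$. The $N$-step solutions with $z_0,\dots,z_{N-1}\in C$ form a polyhedral cone, with generators $\omega_1,\dots,\omega_r$. For $i\le r$, let $p_i=(x_0,-x_N)$ record the endpoints of $\omega_i$. List the stored pairs as $(y_i,c_i)$, $i>r$, and put $p_i=(0,y_i)$. Finitely many iterations are stored, so $(p_i,c_i)\to0$ as $i\to\infty$. Feasibility at $x$ gives a finite sum
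\begin{equation}\label{rep}
(x,0)=\sum_i\lambda_ip_i,\qquad\lambda_i\ge0,\qquad\sum_{i>r}\lambda_i\le1 .
\end{equation}
It suffices to choose these sums so that each $\lambda_i\to0$ as $x\to0$. Indeed, the plan $\sum_{i\le r}\lambda_i\omega_i$ from $x$ then tends to zero, so it is eventually feasible, and its terminal cost is at most $\sum_{i>r}\lambda_ic_i\to0$.

Let $G$ be the set of all sums with weights as in \eqref{rep}. It is convex and closed, being a polyhedral cone plus the compact set $\{0\}\times\CS^{j-1}$. The set $L=\{p:\pm\varepsilon p\in G\text{ for some }\varepsilon>0\}$ is a subspace, and $G$ contains a ball of $L$ about $0$, of some radius $\rho>0$.

If $\lambda_i\ge\varepsilon>0$ along a subsequence, then $(x,0)-\varepsilon p_i\in G$, so $-\varepsilon p_i\in G$ and $p_i\in L$. Hence the weights of all $p_i\notin L$ tend to zero, and so does the sum of those terms. The other terms therefore add up to a vector $b\in L$ with $b\to0$. As $b\in(|b|/\rho)G$, it has a representation that puts total weight at most $|b|/\rho$ on the indices $i>r$. Substitute this representation whenever the present one puts more weight there. Then \eqref{rep} still holds, and $\lambda_i\to0$ for every $i>r$.

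It follows that $\sum_{i\le r}\lambda_ip_i\to0$. By Carath\'eodory's theorem for cones, this sum can be rewritten with nonnegative weights on linearly independent vectors among $p_1,\dots,p_r$. These weights tend to zero as well. \cvd

\end{document}
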